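\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[A least-norm proof of global optimality conditions for QCQP]
{On global optimality conditions for possibly nonconvex QCQP problems
in Hilbert spaces: a least-norm proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bednarczuk and Bruccola showed that KKT-type conditions characterize the
global minimizers of a quadratically constrained quadratic programming (QCQP)
problem in a Hilbert space, provided that a Slater point exists and an
image-type set is convex. We give a short proof which quotes neither a
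separation theorem nor any other theorem of convex analysis. The multiplier is
the shortest vector of one explicit closed subset of a Euclidean space. When
all quadratic terms are multiples of the squared norm, an inversion yields the
same conditions directly, even at local minimizers.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this note is to give a short, self-contained proof of the main
theorem of Bednarczuk and Bruccola \cite[Theorem 8]{BB}.

Let $H$ be a real Hilbert space. The problem under study is
\begin{equation}\label{QCQP}\tag{QCQP}
\begin{split}
&\text{Minimize}_{x\in H}\ \ J(x):=\langle x,A_Jx\rangle+2\langle b_J,x\rangle+c_J\\
&\text{s.t.}\ \ f_k(x):=\langle x,A_kx\rangle+2\langle b_k,x\rangle+c_k\le0,
\quad k=1,\dots,m,
\end{split}
\end{equation}
with bounded self-adjoint operators $A_J,A_k$, vectors $b_J,b_k\in H$ and real
numbers $c_J,c_k$. As in \cite{BB}, the problem is called \emph{scalar}, or
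(S-QCQP), if all the operators are real multiples of the identity.

Given a feasible point $x^*$, put $f_0:=J-J(x^*)$ and denote the coefficients
of $f_0$ by $A_0=A_J$, $b_0=b_J$ and $c_0$. Write
\[
F:=(f_0,\dots,f_m),\qquad
L_\gamma:=\sum_{k=0}^m\gamma_kf_k\quad(\gamma\in\R^{m+1}).
\]
The \emph{Fritz John conditions} at $x^*$ ask for
$\gamma\in\R^{m+1}_+\setminus\{0\}$ such that
\begin{equation}\label{FJ}\tag{FJ}
\begin{aligned}
&\text{(i)}&&\nabla L_\gamma(x^*)=0,\\
&\text{(ii)}&&\gamma_kf_k(x^*)=0,\quad k=1,\dots,m,\\
&\text{(iii)}&&\textstyle\sum_{k=0}^m\gamma_k\langle h,A_kh\rangle\ge0
\quad\text{for all }h\in H.
\end{aligned}
\end{equation}
The \emph{KKT conditions} are \eqref{FJ} with $\gamma_0=1$. A \emph{Slater
point} is an $x_0\in H$ with $f_k(x_0)<0$ for $k=1,\dots,m$. The theorem of
\cite{BB} concerns problems whose generalized image set
\begin{equation}\label{GIS}\tag{GIS}
\Omega_0:=F(H)+\operatorname{int}\R^{m+1}_+
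\end{equation}
is convex. It states that \eqref{FJ} is then necessary for global optimality
and that, given a Slater point, the KKT conditions are necessary and
sufficient.

The proof in \cite{BB} follows the treatment of $Z$-matrix problems by
Jeyakumar, Lee and Li \cite{JLL}. It uses the proper separation of two convex
sets, a convexity criterion for quadratic functionals and Fermat's rule. The
underlying theorem of the alternative goes back to Fan, Glicksberg and Hoffman
\cite{FGH} for convex functions; see \cite{J85} for convexlike ones. Ruiz
Gal\'an \cite{RG} obtains a more general version from the Mazur--Orlicz
theorem.

The work in \cite{BB} and \cite{RG} is thus done by a quoted existence theorem.
The obvious elementary substitute, taking the point of $\overline{\Omega_0}$
nearest to the origin, fails because $0\in\overline{\Omega_0}$. The usual
remedy is to project a sequence of exterior points, normalize the residuals and
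extract a convergent subsequence; see \cite[Lemma 2.2]{P} for a recent
instance.

We use a single minimization instead. \emph{Translate the closed cone generated
by $\Omega_0$ by $(1,\dots,1)$. The shortest vector of the translated cone is a
Fritz John multiplier.} The only existence result needed is that a nonempty
closed subset of $\R^{m+1}$ has a point of least norm. Everything else comes
from the signs of the coefficients of a quadratic polynomial in one variable.

The ingredients are classical, and the simplification lies in their
combination. Least-norm proofs of linear theorems of the alternative are
reviewed by Dax \cite{Dax}; see also \cite{CHP} for Gordan's theorem. These are
the closest models for our argument. The inequality satisfied by the shortest
vector is the one behind Moreau's decomposition \cite{M}. The cone generated by
$\Omega_0$ appears in the alternative theorem of Flores-Baz\'an, Hadjisavvas
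and Vera \cite{FHV}. None of these results is used without proof.

Section~\ref{sec:pre} rewrites \eqref{FJ} as one inequality.
Section~\ref{sec:gen} proves the main result, Theorem~\ref{main}. It also shows
that one clause of the statement in \cite{BB}, the nonvanishing of
$(\gamma_1,\dots,\gamma_m)$, can fail, and that our multiplier satisfies this
clause whenever any multiplier does. Section~\ref{sec:sca} proves the results
of \cite{BB} on (S-QCQP).

\section{Preliminaries}\label{sec:pre}

In $\R^{m+1}$ we write $y\cdot z$ for the inner product, $|y|$ for the
Euclidean norm, $e_0,\dots,e_m$ for the standard basis and
$\one:=(1,\dots,1)$. For real $\alpha,\beta$,
\begin{equation}\label{sign}
\alpha t+\beta t^2\ge0\ \text{ for all }t>0
\quad\Longrightarrow\quad\alpha\ge0\ \text{ and }\ \beta\ge0,
\end{equation}
as one sees by taking $t$ small and $t$ large. The next lemma is standard.

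\begin{lemma}\label{lag}
Let $x^*$ be feasible and $\gamma\in\R^{m+1}_+$. Conditions {\rm(i)--(iii)} of
\eqref{FJ} hold if and only if $L_\gamma\ge0$ on $H$.
\end{lemma}

\begin{proof}
For $h\in H$ and $t\in\R$,
\[
L_\gamma(x^*+th)=\sum_{k=1}^m\gamma_kf_k(x^*)
+t\,\langle\nabla L_\gamma(x^*),h\rangle
+t^2\sum_{k=0}^m\gamma_k\langle h,A_kh\rangle .
\]
So (i)--(iii) give $L_\gamma\ge0$. Conversely, let $L_\gamma\ge0$. At $t=0$ the
nonpositive terms $\gamma_kf_k(x^*)$ have a nonnegative sum, which gives (ii).
Then \eqref{sign}, applied for $h$ and $-h$, gives (i) and (iii).
\end{proof}

\section{Characterization of global minima for general (QCQP)}\label{sec:gen}

We first construct the multiplier. This step does not use the form of $F$.

\begin{lemma}\label{short}
Let $F=(f_0,\dots,f_m):H\to\R^{m+1}$ be any map such that the set $\Omega_0$ in
\eqref{GIS} is convex and $\max_kf_k(x)\ge0$ for every $x\in H$. Put
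\[
K:=\overline{\{ty\ |\ t>0,\ y\in\Omega_0\}}
\]
and let $\gamma$ be a point of least norm in the nonempty closed set $\one+K$.
Then $\gamma\in\R^{m+1}_+\setminus\{0\}$ and $\gamma\cdot F(x)\ge0$ for every
$x\in H$.
\end{lemma}

\begin{proof}
The inequality $\max_kz_k\ge0$ holds on $\Omega_0$, hence on $K$. So $\gamma$
has a coordinate at least $1$, and $\gamma\ne0$.

The cone $K$ is closed under addition, since $s\Omega_0+t\Omega_0=(s+t)\Omega_0$
for $s,t>0$ by convexity. Thus $\gamma+tz\in\one+K$ for $z\in K$ and $t>0$, and
\[
0\le|\gamma+tz|^2-|\gamma|^2=2t\,\gamma\cdot z+t^2|z|^2 .
\]
By \eqref{sign}, $\gamma\cdot z\ge0$ for all $z\in K$. It remains to note that
$K$ contains $F(x)=\lim_{t\downarrow0}(F(x)+t\one)$ and
$e_k=\lim_{t\downarrow0}t(y+e_k/t)$, where $y$ is any point of $\Omega_0$.
\end{proof}

\begin{theorem}\label{main}
Let $x^*$ be feasible for \eqref{QCQP}.
\begin{enumerate}
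\item[(a)] If $x^*$ is a global minimizer and $\Omega_0$ is convex, then
\eqref{FJ} holds with the vector $\gamma$ of Lemma~\ref{short}.
\item[(b)] If \eqref{FJ} holds with $\gamma$ and there is a Slater point, then
$\gamma_0>0$, so the KKT conditions hold with $\gamma/\gamma_0$.
\item[(c)] If the KKT conditions hold, then $x^*$ is a global minimizer.
\end{enumerate}
In particular, if $\Omega_0$ is convex and there is a Slater point, then $x^*$
is a global minimizer if and only if it satisfies the KKT conditions.
\end{theorem}

\begin{proof}
(a) A point $x$ with $\max_kf_k(x)<0$ would be feasible with $J(x)<J(x^*)$.
Hence Lemma~\ref{short} applies and gives $L_\gamma\ge0$. By Lemma~\ref{lag},
this is \eqref{FJ}.

In (b) and (c) we have $L_\gamma\ge0$, again by Lemma~\ref{lag}.

(b) If $\gamma_0=0$, then $L_\gamma$ is negative at the Slater point, a
contradiction.

(c) As $\gamma_0=1$, every feasible $x$ satisfies
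$J(x)-J(x^*)\ge L_\gamma(x)\ge0$.
\end{proof}

The statement in \cite[Theorem 8]{BB} differs from Theorem~\ref{main} in two
respects. It assumes in advance that $A_J+\sum_{k=1}^m\mu_kA_k$ is nonnegative
for some $\mu\in\R^m_+\setminus\{0\}$, which we did not need. It also asserts
that $(\gamma_1,\dots,\gamma_m)\ne0$ in the KKT conditions. This last clause is
not always true.

\begin{example}
Take $H=\R$, $J(x)=x^2$ and $f_1(x)=x^2-1$. The global minimizer $x^*=0$ is a
Slater point, $A_J+A_1$ is positive, and $\Omega_0$ is convex because $F(H)$ is
a half-line. All hypotheses of \cite[Theorem 8]{BB} hold, yet (ii) forces
$\gamma_1=0$.
\end{example}

\begin{remark}\label{nonzero}
Our construction gives the clause in every case in which it is true. In the
setting of Theorem~\ref{main}(a), let the KKT conditions hold with some
$\mu=(1,\mu_1,\dots,\mu_m)\ne e_0$. We claim that the vector $\gamma$ of
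Lemma~\ref{short} then has $(\gamma_1,\dots,\gamma_m)\ne0$.

Put $z:=\gamma-\one\in K$. The function $s\mapsto|\one+sz|^2$ on $(0,\infty)$
is minimal at $s=1$, so $\gamma\cdot z=0$. If $\gamma=\gamma_0e_0$, this forces
$\gamma_0=1$, whence $\mu\cdot z=-(\mu_1+\dots+\mu_m)<0$. But
$y\mapsto\mu\cdot y$ is nonnegative on $F(H)$ by Lemma~\ref{lag}, hence on
$\Omega_0$ and on $K$. This contradiction proves the claim.
\end{remark}

\begin{remark}
Lemma~\ref{short} produces a supporting hyperplane of $\Omega_0$, so it proves
the case of separation that is needed instead of quoting it. Some step of this
kind must occur in any proof, because Theorem~\ref{main} contains Gordan's
theorem. Indeed, suppose that no $x\in\R^n$ satisfies $\langle v_k,x\rangle<0$
for all $k=1,\dots,m$. Then $(x,s)=(0,0)$ minimizes $s$ subject to
$\langle v_k,x\rangle-s\le0$, and the KKT conditions give
$\sum_{k=1}^m\gamma_kv_k=0$ with $\sum_{k=1}^m\gamma_k=1$.
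\end{remark}

\section{Characterization of global minima for (S-QCQP)}\label{sec:sca}

Throughout this section
\[
f_k(x)=a_k\|x\|^2+2\langle b_k,x\rangle+c_k,\qquad a_k\in\R,\quad k=0,\dots,m.
\]
In \cite[Theorems 11 and 12]{BB} it is assumed that $H$ is infinite
dimensional or that the rank of $b_0,\dots,b_m$ is less than $\dim H$.
Equivalently, these vectors do not span $H$. Their span is finite dimensional,
so some unit vector is then orthogonal to all of them.

The first of the two theorems follows from the familiar device of treating
$\|x\|^2$ as a new variable, as in \cite{WX,XYW}. Related convexity results in
$\R^n$ are in \cite{Beck,NN}.

\begin{theorem}\label{convex}
If $b_0,\dots,b_m$ do not span $H$, then $F(H)$ and $\Omega_0$ are convex.
\end{theorem}

\begin{proof}
Let $u$ be a unit vector orthogonal to every $b_k$. Writing $x=p+\tau u$ with
$p\perp u$, we get
$f_k(x)=a_k(\|p\|^2+\tau^2)+2\langle b_k,p\rangle+c_k$. So $F(H)$ is the image
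of the convex set $\{(p,s)\ |\ p\perp u,\ s\ge\|p\|^2\}$ under the affine map
$(p,s)\mapsto(a_ks+2\langle b_k,p\rangle+c_k)_{k=0}^m$. Then $\Omega_0$ is a
sum of two convex sets.
\end{proof}

Theorems~\ref{main} and~\ref{convex} give the characterization
\cite[Theorem 12]{BB}, with the nonvanishing clause understood as in
Remark~\ref{nonzero}. There is also a direct proof, which bypasses
Theorem~\ref{convex} and needs only local optimality and the active
constraints. It rests on the classical fact that an inversion takes spheres
through its centre to hyperplanes.

\begin{theorem}\label{scalar}
Let $x^*$ be a local minimizer of {\rm(S-QCQP)} and let
$I:=\{k\ |\ f_k(x^*)=0\}$, so that $0\in I$. Suppose that the vectors $b_k$,
$k\in I$, do not span $H$. Then \eqref{FJ} holds, that is, there is
$\gamma\in\R^{m+1}_+\setminus\{0\}$, vanishing outside $I$, with
\begin{equation}\label{sFJ}
\sum_{k\in I}\gamma_k(a_kx^*+b_k)=0,\qquad\sum_{k\in I}\gamma_ka_k\ge0 .
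\end{equation}
If there is also a Slater point, then the KKT conditions hold and $x^*$ is a
global minimizer.
\end{theorem}

\begin{proof}
For $k\in I$ put $g_k:=a_kx^*+b_k$ and $\ell_k(w):=a_k+2\langle g_k,w\rangle$.
Since $f_k(x^*+h)=a_k\|h\|^2+2\langle g_k,h\rangle$, we have
\begin{equation}\label{inv}
f_k\Bigl(x^*+\frac{w}{\|w\|^2}\Bigr)=\frac{\ell_k(w)}{\|w\|^2},
\qquad w\ne0,\quad k\in I.
\end{equation}

Suppose that some $w\in H$ has $\ell_k(w)<0$ for all $k\in I$. Take $u\ne0$
orthogonal to the $b_k$, $k\in I$, with its sign chosen so that
$\sigma:=2\langle x^*,u\rangle\ge0$. The vector $d:=u+\sigma w$ satisfies
\[
2\langle g_k,d\rangle=\sigma\ell_k(w)\le0,\qquad k\in I.
\]
It is nonzero, since $d=u$ if $\sigma=0$ and $\langle g_0,d\rangle<0$ if
$\sigma>0$. So $w_t:=w+td$ has $\ell_k(w_t)<0$ for $t\ge0$, and
$x_t:=x^*+w_t/\|w_t\|^2$ tends to $x^*$ as $t\to\infty$. For large $t$ every
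$f_k(x_t)$ is negative, by \eqref{inv} if $k\in I$ and by continuity otherwise.
This contradicts local optimality.

Hence $\max_{k\in I}\ell_k\ge0$ on $H$. The map $(\ell_k)_{k\in I}$ is affine,
so its range is convex, and Lemma~\ref{short} gives $\gamma_k\ge0$, not all
zero, with $\sum_{k\in I}\gamma_k\ell_k\ge0$ on $H$. A nonnegative affine
function is a nonnegative constant, which is \eqref{sFJ}. The last assertion
follows from Theorem~\ref{main}(b) and (c).
\end{proof}

\begin{remark}
The hypothesis on the $b_k$ served only to find $d\ne0$ with
$\langle g_k,d\rangle\le0$ for all $k\in I$. So the conclusion also holds
whenever fewer than $\dim H$ constraints are active: take $d\ne0$ orthogonal to
the $g_k$, $k\in I\setminus\{0\}$, and choose its sign so that
$\langle g_0,d\rangle\le0$. For ball constraints in $\R^n$, comparable
conditions involving all the constraints are known to give strong duality; see
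\cite{Beck} and \cite[Theorems 3--5]{XYW}.
\end{remark}

\section{Conclusions}

When $\Omega_0$ is convex, the shortest vector of $\one+K$ is a Fritz John
multiplier at a global minimizer of \eqref{QCQP}. Given a Slater point, it
certifies global optimality. Both facts are checked by expanding a quadratic
function along a ray, once in $\R^{m+1}$ and once in $H$. For scalar problems,
an inversion centred at the minimizer reduces the optimality conditions to the
inconsistency of a system of strict affine inequalities.

\end{document}
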